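# Exact Forecasts of Multivariate Fractional Brownian Motion from a Finite Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the optimal forecast of a multivariate fractional Brownian motion (mfBm) observed continuously over a finite window. The Hurst exponents, correlations and asymmetry parameters are known and arbitrary, subject to a positive definite spectral matrix. In every dimension, the forecast weights and the error covariance are expressed through one matrix hypergeometric system. For two components we solve this system completely. Its constants are given by elementary and gamma functions, and its solutions are fractional integrals and derivatives of products of two Gauss functions. This is the bivariate counterpart of the Gripenberg–Norros formula. For three or more components the constants come from a geometrically convergent series. As consequences, we obtain the leading cost of a finite window in the bivariate model, which can oscillate in the logarithm of the window length. In any dimension, we also determine exactly when additional components improve the forecast of a non-Brownian target.

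## 1 Introduction

Forecasting a univariate fractional Brownian motion (fBm) from a continuous record is a solved problem. Molchan and Golosov (1969) found its innovations on a bounded interval. Gripenberg and Norros (1996) computed the optimal weights for $H>1/2$, and Nuzman and Poor (2000) treated all $H$ through the Lamperti transform. Sottinen and Viitasaari (2017) describe the full conditional law. These formulas underlie the rough volatility forecasts of Gatheral et al. (2018).

Bibinger, Yu and Zhang (2025) model a panel of log realized volatilities by the mfBm of Amblard et al. (2013), and find that correlated components with different Hurst exponents improve forecasts. Their theory covers the time-reversible model. It gives explicit weights for a single observation date, and shows that nothing is gained from other components when all exponents agree. For a longer history with unequal exponents, the forecast is available only through the inverse of a large covariance matrix. They leave forecasting under asymmetry open, although Dugo et al. (2024) document asymmetry in volatility data. This raises the following question:

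$$\text{What are the exact forecast and its error for a general mfBm, given its path on }[0,t]\text{?}\tag{Q}$$

The obstacle is that the Hurst matrix and the correlation matrix do not commute. When all $H_j>1/2$, the normal equations form a system of generalized Abel equations with kernels of the different orders $H_j+H_k-2$. Systems of Abel equations were studied by Lowengrub and Walton (1979), and Ismagilova (2011) gives explicit solutions for commuting matrices. In discrete time, Inoue et al. (2018) represent multivariate finite predictors by series, with the spectral factors as input. We know of no earlier explicit answer to (Q) for correlated components with unequal exponents.

We answer (Q) for known parameters and a positive definite spectral matrix. Theorem 3.1 expresses the weights and the error covariance, for all windows and horizons, through a hypergeometric system with constant coefficient matrices. Theorem 3.2 solves the bivariate case completely, with no restriction on asymmetry. For three or more components we have no closed form for the coefficient matrices, but we obtain them from a convergent series. For generic exponents, Theorem 3.3 also gives the model explicitly in terms of these matrices.

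The proof starts from the Lamperti transform, as in Nuzman and Poor (2000). The resulting spectral density is a product of noncommuting gamma and sine functions. Our main observation is that its spectral factor obeys a first-order difference equation with a very simple rational coefficient. Deriving such an equation from Liouville's theorem is a classical device (Birkhoff, 1913). In dimension two, the associated differential system splits into two Gauss equations, by the well-known isomorphism $\mathfrak{so}(2,2)\cong\mathfrak{sl}_2\oplus\mathfrak{sl}_2$.

Section 2 sets out the model and the special functions. Section 3 states the forecasting formulas, and Section 4 uses them to study efficiency gains. Section 5 lists open points. All proofs are in the Appendix. We write $\top$ for the transpose, $*$ for the conjugate transpose and $e_j$ for the unit vectors. A scalar added to a matrix stands for a multiple of $I$. Functions of matrices, including the entire function $\Gamma(\cdot)^{-1}$, are defined spectrally.

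## 2 Model and Hypergeometric Functions

### 2.1 Observation model

Let $H_1,\dots,H_d\in(0,1)$, $\delta_j=H_j-\frac12$ and $D=\operatorname{diag}(\delta_j)$. An mfBm $B=(B^{(1)},\dots,B^{(d)})^\top$ is a centered Gaussian process with

$$\mathbb E[B_sB_t^\top]=\frac1{2\pi}\int_{\mathbb R}\frac{(e^{i\lambda s}-1)(e^{-i\lambda t}-1)}{\lambda^2}\,|\lambda|^{-D}C_{\operatorname{sign}\lambda}|\lambda|^{-D}\,d\lambda,\tag{1}$$

where $C_+=C$ is Hermitian positive semidefinite and $C_-=\overline C$ (Didier and Pipiras, 2011, Theorem 3.1). In terms of the scale, correlation and asymmetry parameters of Bibinger et al. (2025), for $H_j+H_k\ne1$,

$$C_{jk}=\sigma_j\sigma_k\Gamma(1+H_j+H_k)\Big(\rho_{j,k}\sin\tfrac{\pi(H_j+H_k)}2+i\,\eta_{j,k}\cos\tfrac{\pi(H_j+H_k)}2\Big).\tag{2}$$

We work with $C$, so the case $H_j+H_k=1$ needs no separate treatment. Time-reversibility means that $C$ is real.

We call the mfBm *nondegenerate* if $C$ is positive definite. This excludes only the boundary of the parameter set. For the bivariate time-reversible model it means $|\rho|<\rho_{max}(H_1,H_2)$, where $\rho_{max}$ is the largest correlation compatible with the two exponents.

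We observe $\mathcal F_t=\sigma(B_s:0\le s\le t)$ and seek $\hat B_{t+h|t}=\mathbb E[B_{t+h}\mid\mathcal F_t]$. By stationarity of increments, this covers the increments over any rolling window of length $t$. The mean squared forecast error of component $j$ is denoted $\operatorname{MSFE}_j(t,h)$.

### 2.2 A matrix hypergeometric system

Call real $d\times d$ matrices $(A_0,A_1,V)$ an *admissible triple* if $A_0$ and $A_1$ are skew-symmetric and

$$\Lambda=\begin{pmatrix}A_1&V^\top\\ V&A_0\end{pmatrix}\quad\text{satisfies}\quad\det(q-\Lambda)=\prod_{j=1}^d(q^2-\delta_j^2).\tag{3}$$

Starting from $y_0=I$ and $z_0=0$, define matrices $y_n,z_n$ by

$$z_{n+1}=y_nV^\top+z_nA_0-(n+A_1)z_n,\qquad ny_n+A_1y_n-y_nA_1=z_nV.\tag{4}$$

For real $\alpha$ and $0<|x-1|<1$, put

$$(Y_\alpha,Z_\alpha)(x)=|x-1|^{\alpha+A_1}\sum_{n\ge0}\Gamma(n+1+\alpha+A_1)^{-1}(y_n,z_n)(x-1)^n.\tag{5}$$

Lemma 1 shows that this pair solves

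$$(x-1)Y'=Y(A_1+\alpha)+ZV,\qquad xZ'=YV^\top+Z(A_0+\alpha),\tag{6}$$

which extends it to all $x\in(0,1)\cup(1,\infty)$. System (6) has the normal form of Okubo (1987). As usual for such systems, changing $\alpha$ amounts to fractional integration:

$$Y_{\alpha+\beta}(x)=\frac{|x-1|^\beta}{\Gamma(\beta)}\int_0^1(1-v)^{\beta-1}Y_\alpha\big(1+v(x-1)\big)\,dv,\qquad Y_{\alpha-1}=\operatorname{sign}(x-1)\,Y_\alpha'.\tag{7}$$

The first identity requires $\alpha>-1$ and $\beta>0$. Both identities also hold for $Z$.

For $d=1$ we have $A_0=A_1=0$ and $V=\pm\delta$, so that

$$Y_\alpha(x)=\frac{|x-1|^\alpha}{\Gamma(1+\alpha)}\,{}_2F_1(\delta,-\delta;1+\alpha;1-x).$$

## 3 Optimal Forecast

### 3.1 Weights and forecast errors in any dimension

Let $N$ be a real invertible matrix with rows $n_1,\dots,n_d$. For $0<s<u$, define the matrix $K(u,s)$ row by row and the matrix $Q(u,s)$ column by column:

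$$e_j^\top K(u,s)=s^{\delta_j}\,n_jY_{\delta_j}(u/s),\qquad Q(u,s)e_k=u^{-1-\delta_k}\,Y_{-1-\delta_k}(s/u)^\top N^{-1}e_k.\tag{8}$$

The weights below may be singular at both ends of the window. We define their integrals by integration by parts:

$$\int_0^tw\,dB=w(t/2)B_t-\int_0^{t/2}w'(s)B_s\,ds+\int_{t/2}^tw'(s)(B_t-B_s)\,ds.\tag{9}$$

**Theorem 3.1.** *For every nondegenerate mfBm there are an admissible triple and a real invertible matrix $N$, with*

$$C=e^{-i\pi D/2}Ne^{-i\pi A_1}N^\top e^{i\pi D/2},\tag{10}$$

*such that the following holds for all $t,h>0$. The optimal forecast is*

$$\hat B_{t+h|t}=B_t+\int_0^tw(s)\,dB_s,\qquad w(s)=-\int_t^{t+h}K(t+h,u)\,Q(u,s)\,du,\tag{11}$$

*and the integrals in (9) converge absolutely, almost surely and in $L^2$. With $x=1+h/t$, the forecast errors of components $j$ and $k$ have covariance*

$$\frac{t^{H_j+H_k}}{H_j+H_k}\;n_j\Big[(x-1)\,Y_{\delta_j}(x)Y_{\delta_k}(x)^\top-x\,Z_{\delta_j}(x)Z_{\delta_k}(x)^\top\Big]n_k^\top.\tag{12}$$

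**Remark 3.1.** For $d=1$, $K$ is the Molchan–Golosov kernel in the hypergeometric form of Decreusefond and Üstünel (1999). Moreover, $NQ(u,s)=(u/s)^\delta(u-s)^{-1-\delta}/\Gamma(-\delta)$. Formula (11) then gives the classical weight

$$w(s)=\frac{\sin\pi\delta}{\pi}\,\big(s(t-s)\big)^{-\delta}\int_t^{t+h}\frac{(u(u-t))^\delta}{u-s}\,du.$$

**Remark 3.2.** Since $B$ is continuous in $L^2$, forecasts based on a grid in $[0,t]$ converge in $L^2$ to (11) as the mesh tends to zero. Thus (12) with $j=k$ is the infimum of the MSFE over all sampling schemes in the window.

### 3.2 The complete solution for two components

Let $d=2$, and identify a row vector $(v_1,v_2)$ with the complex number $v_1+iv_2$. Put $m=(H_1-H_2)/2$ and $\varrho=C_{12}/\sqrt{\det C}$. Define real numbers $r,\theta_1,\theta_0$ by

$$\varrho\,e^{i\pi m}=r-i\sinh\pi\theta_1,\qquad\sinh\pi\theta_0=\operatorname{Im}\big(\varrho\,e^{-i\pi m}\big),\tag{13}$$

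and set

$$a_1=\frac{1-H_1-H_2}2+i\,\frac{\theta_1-\theta_0}2,\qquad a_2=\frac{H_1-H_2}2+i\,\frac{\theta_1+\theta_0}2,\qquad c=\frac12+i\theta_1.$$

For $l=1,2$, let

$$f_l(x)={}_2F_1(a_l,-\bar a_l;c;1-x),\qquad g_l(x)=c^{-1}\,{}_2F_1(1+a_l,1-\bar a_l;1+c;1-x).$$

Finally, write $\mathcal G(b_1,b_2)=\Gamma(c)^{-1}\prod_{l=1}^2\Gamma(1+b_l)\Gamma(c+\bar b_l)$.

**Theorem 3.2.** *For every nondegenerate bivariate fBm, Theorem 3.1 holds with the matrices given by*

$$vA_0=i\theta_0v,\qquad vA_1=i\theta_1v,\qquad vV=a_1v+a_2\bar v,\tag{14}$$

$$n_1=i\sqrt{\frac{C_{11}}{\cosh\pi\theta_1}}\;\frac{\mathcal G(a_1,a_2)}{|\mathcal G(a_1,a_2)|},\qquad n_2=\frac{\sqrt{\det C}}{C_{11}}\,(r+i\cosh\pi\theta_1)\,n_1.\tag{15}$$

*Moreover, for any row vector $v$, any $x\in(0,1)\cup(1,\infty)$ and $\zeta=v\,|x-1|^{c-1}/\Gamma(c)$,*

$$\begin{aligned}vY_{-1/2}(x)&=\zeta f_1f_2+a_1a_2\,x(x-1)\,\overline{\zeta g_1g_2},\\ vZ_{-1/2}(x)&=(x-1)\big(\bar a_1\,\zeta g_1f_2+a_2\,\overline{\zeta f_1g_2}\big).\end{aligned}\tag{16}$$

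By (7), $Y_{\delta_j}$ and $Z_{\delta_j}$ are the fractional integrals of (16) of order $H_j$. On $(0,1)$, $Y_{-1-\delta_k}$ is minus the derivative of the fractional integral of order $1-H_k$. Every quantity in (11) and (12) is therefore explicit.

**Remark 3.3.** In the time-reversible case, (13) reduces to

$$\sinh\pi\theta_0=\sinh\pi\theta_1=\frac{\rho}{\sqrt{\rho_{max}^2-\rho^2}}\,\sin\frac{\pi(H_2-H_1)}2.\tag{17}$$

This case also gives the forecast of $B^{(1)}$ in any nondegenerate time-reversible panel with $H_2=\dots=H_d$. Combine the other components using the coefficients from regressing $B^{(1)}_1$ on their values at time 1. Their combinations that are uncorrelated with this one are independent of it and of $B^{(1)}$, so they can be dropped. The role of $\rho$ is taken by the multiple correlation coefficient.

### 3.3 The coefficients in higher dimensions

For any $d$, Remark B.1 obtains $(A_0,A_1,V,N)$ from a geometrically convergent series. One computation serves all windows and horizons. For generic exponents one can also go in the other direction and use the triple as the parameter of the model. Put

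$$R(q)=q-A_1-V^\top(q-A_0)^{-1}V,\qquad X(q)=\lim_{n\to\infty}n^{-A_1}(q)_n\,R(q+n-1)^{-1}\cdots R(q)^{-1},\tag{18}$$

where $(q)_n=q(q+1)\cdots(q+n-1)$. The limit exists for $\operatorname{Re}q\ge1/2$ by Lemma 2.

**Theorem 3.3.** *Suppose that the $2d$ numbers $\pm\delta_j$ are distinct, and take any admissible triple. Let $r_k\in\mathbb R^d$ be the upper half of a right eigenvector of $\Lambda$ for the eigenvalue $-\delta_k$, and put $\xi_k=X(1-\delta_k)r_k$. Then $\xi_1,\dots,\xi_d$ are linearly independent. With $N=(\xi_1,\dots,\xi_d)^{-1}$, formulas (11) and (12) hold for the mfBm defined by (10).*

*Every nondegenerate mfBm with these exponents arises in this way, up to multiplying its components by nonzero constants.*

## 4 How Much Do Longer Windows and Further Components Help?

The first result separates the value of a second component from the cost of a finite window.

**Proposition 4.1.** *For a nondegenerate bivariate fBm and $j=1,2$, as $h/t\to0$,*

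$$\operatorname{MSFE}_j(t,h)=\frac{C_{jj}\,h^{2H_j}}{2H_j\cosh(\pi\theta_1)\,|\Gamma(c+H_j)|^2}\left\{1+\frac{2H_j}{|c+H_j|^2}\,\frac ht\,\Omega_j+O\Big(\frac{h^2}{t^2}\Big)\right\},$$

*where*

$$\Omega_j=|a_1|^2+|a_2|^2+\Big|\frac{a_1a_2}{c}\Big|\cos\Big(2\theta_1\log\frac ht+\phi_j\Big),\qquad\phi_j=\arg\frac{\overline{a_1a_2}\;n_j^2}{c\,\Gamma(1+c+H_j)^2}.$$

*The cosine term is absent if $a_1a_2=0$. The ratio of the bivariate to the univariate MSFE converges to*

$$\prod_{k=0}^\infty\frac{1+\theta_1^2/(k+H_j+\frac12)^2}{1+\theta_1^2/(k+\frac12)^2},\tag{19}$$

*which decreases strictly from 1 to 0 as $|\theta_1|$ grows from 0 to $\infty$.*

For long windows, correlation, asymmetry and the other Hurst exponent thus affect the gain only through the single number $\theta_1$. Whenever $\theta_1a_1a_2\ne0$, the cost of the window divided by $h/t$ has no limit: it oscillates in $\log(t/h)$.

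By (2), for $H_1+H_2\ne1$ the long-window gain vanishes exactly when

$$\eta_{1,2}=-\rho\tan\frac{\pi(H_1+H_2)}2\tan\frac{\pi(H_1-H_2)}2.$$

This is the causal subfamily of Amblard et al. (2013). Asymmetry can therefore cancel the benefit of unequal exponents in the limit. For a non-Brownian target it cannot do so on any finite window, as the next result shows.

**Proposition 4.2.** *Consider a nondegenerate mfBm of any dimension with $H_1\ne1/2$, and fix any $t,h>0$. The optimal forecast of $B^{(1)}_{t+h}$ given $\mathcal F_t$ equals the forecast from $B^{(1)}$ alone if and only if, for every $k\ge2$, either $C_{1k}=0$, or $H_k=H_1$ and $C_{1k}$ is real.*

When $H_1+H_k\neq1$, the condition reads $\eta_{1,k}=0$ and $\rho_{1,k}(H_1-H_k)=0$. For continuous records and such a target, the two no-gain cases found by Bibinger et al. (2025) are thus the only ones, pair by pair.

## 5 Conclusion

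The finite-window forecast of a nondegenerate, continuously observed mfBm is governed by the hypergeometric system (6). For two components, Theorem 3.2 makes the weights and the error fully explicit under arbitrary asymmetry.

We do not know whether the coefficients have a closed form for general $d\ge3$. Our formulas also do not quantify the extra error caused by a fixed sampling interval or by estimated parameters.

# Appendix

## A Auxiliary Results

Write $\mathbb H=\{\operatorname{Re}q\ge1/2\}$. For a skew-symmetric real matrix $A$, the matrices $q^{\pm A}$ are bounded on $\mathbb H$ and orthogonal for $q>0$.

For an admissible triple, $R(-q)^\top=-R(q)$. By the Schur complement formula, $R(q)^{-1}$ is the upper left block of $(q-\Lambda)^{-1}$. In particular, $R$ is holomorphic and invertible on $\mathbb H$.

**Lemma 1.** *The series (5) converges for $|x-1|<1$, and (6) and (7) hold. For $\alpha>-1$, it is the only solution of (6) that equals $|x-1|^{\alpha+A_1}\Gamma(1+\alpha+A_1)^{-1}$ times a function analytic at $1$ with value $(I,0)$.*

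*Proof.* The map $y\mapsto A_1y-yA_1$ is skew for the Frobenius inner product. Hence (4) determines $y_n$, and $\|y_n\|\le\|z_nV\|/n$ for $n\ge1$. It follows that $\|z_{n+1}\|\le(n+\text{const})\|z_n\|$. The coefficients in (5) therefore grow at most polynomially.

Let $E_n=|x-1|^{\alpha+A_1}\Gamma(n+1+\alpha+A_1)^{-1}(x-1)^n$. Then $E_n'=E_{n-1}$ and $(x-1)E_n'=E_n(n+\alpha+A_1)$. Inserting $\sum E_n(y_n,z_n)$ in (6), we see that (4) is sufficient. It is also necessary when $\alpha>-1$, since all $E_n$, $n\ge0$, are then invertible.

Termwise differentiation and the beta integral give (7) for $|x-1|<1$. Both sides are real-analytic for $x>1$, which extends (7) to all $x$. ∎

**Lemma 2.** *For an admissible triple, the limit (18) exists on $\mathbb H$. There $X$ and $X^{-1}$ are bounded and holomorphic, and $X(q)q^{A_1}\to I$ as $|q|\to\infty$. The relation*

$$qX(q+1)=X(q)R(q)\tag{20}$$

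*holds and extends $X$ meromorphically to $\mathbb C$. For $\alpha>-1$ and large $\operatorname{Re}q$,*

$$\int_1^\infty x^{-q-\alpha-1}Y_\alpha\,dx=\frac{\Gamma(q)}{\Gamma(q+\alpha+1)}X(q),\qquad\int_0^1x^{q-\alpha-1}Y_\alpha\,dx=\frac{\Gamma(q-\alpha)}{\Gamma(q+1)}X(q+1)^{-\top}.\tag{21}$$

*Proof.* On $\mathbb H$, the matrix $J(q)=q^{-A_1}\,q^{-1}R(q)\,(q+1)^{A_1}$ is invertible and equals $I+O(|q|^{-2})$. Since $\sum_{n\ge0}|q+n|^{-2}=O(|q|^{-1})$, the products $J(q+n-1)^{-1}\cdots J(q)^{-1}$ converge uniformly to an invertible limit $I+O(|q|^{-1})$. The powers of $A_1$ telescope, so this limit is $X(q)q^{A_1}$. This proves all claims before (21). The convergence is also locally uniform in the triple, so $X(q)$ depends continuously on it.

System (6) has regular singularities at $0$ and $\infty$. Hence the integrals in (21) converge for large $\operatorname{Re}q$, and it suffices to consider real $q$. By (7) and one integration by parts, we may assume $\alpha>0$. Then no boundary terms arise at $x=1$.

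Let $\hat Y(p)=\int_1^\infty x^{-p-1}Y_\alpha\,dx$, and define $\hat Z$ likewise. From (6),

$$p\hat Y(p)-(p+1)\hat Y(p+1)=\hat Y(p)(A_1+\alpha)+\hat Z(p)V,\qquad p\hat Z(p)=\hat Y(p)V^\top+\hat Z(p)(A_0+\alpha).$$

Eliminating $\hat Z$ gives $(p+1)\hat Y(p+1)=\hat Y(p)R(p-\alpha)$. The same computation for $\check Y(p)=\int_0^1x^{p-1}Y_\alpha\,dx$ gives $(p-1)\check Y(p-1)=\check Y(p)R(p+\alpha)^\top$. Put

$$X_1(q)=\frac{\Gamma(q+\alpha+1)}{\Gamma(q)}\hat Y(q+\alpha),\qquad X_2(q+1)=\frac{\Gamma(q+1)}{\Gamma(q-\alpha)}\check Y(q-\alpha).$$

By (20), both $X_1X^{-1}$ and $X_2X^\top$ have period one.

The leading term of (5) contributes $\Gamma(q-A_1)/\Gamma(q)$ to $X_1(q)$ and $\Gamma(q)\Gamma(q+A_1)^{-1}$ to $X_2(q)$. The remainder is $O(|x-1|^{\alpha+1})$ near $1$ and contributes $O(1/q)$. Thus $X_1$ and $X_2$ are both $q^{-A_1}+O(1/q)$ as $q\to\infty$. The two periodic functions tend to $I$, so they equal $I$. ∎

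The Lamperti transform $L_u=e^{-u(D+1/2)}B_{e^u}$ is stationary. We write its spectral density as

$$S(q)=\int_{\mathbb R}e^{-(q-1/2)u}\,\mathbb E[L_uL_0^\top]\,du,\qquad\operatorname{Re}q=\tfrac12.$$

**Lemma 3.** *With $G=e^{-i\pi D/2}Ce^{i\pi D/2}$, we have $(q+D)S(q)(1-q+D)=\Theta(q)$, where*

$$\Theta(q)=\frac1{2\pi}\,\Gamma(1-q-D)\big(ie^{-i\pi q}G-ie^{i\pi q}\overline G\big)\Gamma(q-D).\tag{22}$$

*For any matrix $G$ in (22) and $q=\frac12+i\omega$,*

$$q^D\Theta(q)\bar q^{\,D}\to e^{i\pi D}Ge^{-i\pi D}\qquad(\omega\to+\infty).\tag{23}$$

*Proof.* Put $\varphi_j^\pm(\lambda)=(e^{\pm i\lambda}-1)\lambda^{-H_j}$. By (1),

$$\mathbb E[L^{(j)}_uL_0^{(k)}]=\frac1{2\pi}\sum_\pm(C_\pm)_{jk}\int_0^\infty\varphi_j^\pm(\lambda e^u)\,\overline{\varphi_k^\pm(\lambda)}\,\frac{d\lambda}\lambda.$$

For imaginary $z$, the integral $\int_0^\infty\varphi_j^\pm(\lambda)\lambda^{-z-1}d\lambda$ converges absolutely to $\Gamma(-H_j-z)e^{\mp i\pi(H_j+z)/2}$. With $z=q-\frac12$, Fubini's theorem gives

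$$S_{jk}=\frac1{2\pi}\,\Gamma(-H_j-z)\big(e^{-i\pi z}G_{jk}+e^{i\pi z}\overline{G_{jk}}\big)\Gamma(-H_k+z),$$

which yields (22). For (23), use $\Gamma(q)\Gamma(1-q)=\pi/\sin\pi q$ and the limits

$$q^\delta\,\frac{\Gamma(1-q-\delta)}{\Gamma(1-q)}\to e^{i\pi\delta},\qquad\bar q^{\,\delta}\,\frac{\Gamma(q-\delta)}{\Gamma(q)}\to e^{-i\pi\delta}.\qquad∎$$

We say that an admissible triple and a real invertible $N$ *fit* the model if

$$\psi(q)=\Gamma(q)\Gamma(q+D)^{-1}NX(q)\quad\text{satisfies}\quad\psi(q)\psi(1-q)^\top=\Theta(q).\tag{24}$$

For any such $\psi$, fitting or not, Lemma 2 and Stirling's formula show that $q^D\psi(q)$ and its inverse are bounded on $\mathbb H$. They also give, for $q=\frac12+i\omega$,

$$q^D\psi(q)\psi(q)^*\bar q^{\,D}\to Ne^{-i\pi A_1}N^\top\qquad(\omega\to+\infty).\tag{25}$$

On this line $\psi(1-q)^\top=\psi(q)^*$. Comparing (23) and (25), we see that fitting implies (10).

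**Lemma 4.** *Let the numbers $\pm\delta_j$ be distinct. Take an admissible triple and a real invertible $N$. If $n_jX(q)$ has no pole at $-\delta_k$ whenever $k\ne j$, then they fit the model defined by (10).*

*Proof.* Define $\psi$ as in (24). By (20),

$$\psi(q)=(q+D)\psi(q+1)R(q)^{-1}.\tag{26}$$

In the strip $|\operatorname{Re}q|\le1/2$, the function $\psi$ thus grows polynomially and has at most simple poles, located at $\pm\delta_k$. It has no pole at $-\delta_k$: row $k$ is protected by the factor $q+\delta_k$, and the other rows by assumption. Set

$$P(q)=\Gamma(1-q-D)^{-1}\psi(q)\psi(1-q)^\top\Gamma(q-D)^{-1}.$$

From (26) and $R(q)=-R(-q)^\top$ we get $R(q)\psi(-q)^\top=\psi(1-q)^\top(q-D)$. Hence $P(q+1)=-P(q)$. Also $P(1-q)^\top=P(q)$, and therefore $P(-q)^\top=-P(q)$.

Since $P$ is regular at $-\delta_k$, it is regular at $\delta_k$ as well. So $P$ is entire. By Stirling's formula it is bounded in the strip by a polynomial times $e^{\pi|\operatorname{Im}q|}$. Its Fourier expansion in odd powers of $e^{i\pi q}$ therefore contains only $e^{\pm i\pi q}$.

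As $P$ is real on the real axis, $\psi(q)\psi(1-q)^\top$ has the form (22) for some $G$. The limits (23) and (25) identify $G$ as the matrix belonging to (10). ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 3.1

Steps 1–3 construct matrices that fit the model. Steps 4–6 derive (11) and (12) for *any* matrices that fit it.

**Step 1: the spectral factor.** We first write $G=Me^{i\pi A_0}M^\top$ with $M$ real and $A_0$ real skew-symmetric, a decomposition of Mostow (1955) type. Since $G$ is positive definite, the skew-symmetric matrix $T=(\operatorname{Re}G)^{-1/2}(\operatorname{Im}G)(\operatorname{Re}G)^{-1/2}$ has operator norm below one. We take $A_0=\pi^{-1}\arctan T$ and $M=(\operatorname{Re}G)^{1/2}(\cos\pi A_0)^{-1/2}$. Then

$$\Theta(q)=\pi^{-1}\Gamma(1-q-D)\,M\sin\big(\pi(q-A_0)\big)M^\top\,\Gamma(q-D).\tag{27}$$

On the line $\operatorname{Re}q=1/2$, the matrix $\Sigma(q)=q^D\Theta(q)\bar q^{\,D}$ is continuous and positive definite. It satisfies $\Sigma(\bar q)=\overline{\Sigma(q)}$. By (23), $\Sigma$ and $\Sigma^{-1}$ are bounded.

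We use the theorem of Wiener and Masani (1957, 1958), transferred from the disc to the half-plane. It states that a positive definite matrix function which is bounded with bounded inverse equals $FF^*$ almost everywhere, where $F$ and $F^{-1}$ are bounded and holomorphic in the open half-plane. The factor is unique if $F(1)$ is required to be positive definite. Uniqueness gives $F(\bar q)=\overline{F(q)}$.

Put $\psi=q^{-D}F$, so that $\psi(q)\psi(1-q)^\top=\Theta(q)$ almost everywhere on the line. The function $\Theta(q)\psi(1-q)^{-\top}$ is meromorphic to the left of the line and locally bounded near it. It has the same boundary values as $\psi$. By Morera's theorem it continues $\psi$ meromorphically to $\mathbb C$, and the identity holds everywhere.

**Step 2: the difference equation.** Define $\tilde R(q)=\psi(q)^{-1}(q+D)\psi(q+1)$. On $\mathbb H$ it is holomorphic, and

$$\tilde R(q)=F(q)^{-1}q^D(q+D)(q+1)^{-D}F(q+1)=O(|q|).$$

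Cauchy's estimate gives $F(q+1)-F(q)\to0$ as $q\to+\infty$. Hence $\tilde R(q)/q\to I$ along the positive axis.

Substituting $\psi(q)^{-1}=\psi(1-q)^\top\Theta(q)^{-1}$ and (27), we obtain

$$\tilde R(q)=-\pi\,U(-q)^\top\sin\big(\pi(q-A_0)\big)^{-1}U(q),\qquad U(q)=M^{-1}\Gamma(-q-D)^{-1}\psi(1+q).\tag{28}$$

This shows that $\tilde R(-q)^\top=-\tilde R(q)$, which controls $\tilde R$ on $\operatorname{Re}q\le-1/2$.

In the strip $|\operatorname{Re}q|\le1/2$, the functions $U(\pm q)$ are holomorphic. The exponential growth of the two reciprocal gamma functions is cancelled by the inverse sine, so $\tilde R$ grows at most polynomially there. Its only possible poles are simple and lie at the eigenvalues $\mu\in i\mathbb R$ of $A_0$.

Let $\Pi_\mu$ be the spectral projections of $A_0$. They satisfy $\Pi_\mu^\top=\overline{\Pi_\mu}=\Pi_{-\mu}$. Hence

$$V=\sum_\mu\Pi_\mu U(\mu)\tag{29}$$

is real, and the principal parts of $\tilde R$ add up to

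$$-\sum_\mu\frac{U(-\mu)^\top\Pi_\mu U(\mu)}{q-\mu}=-V^\top(q-A_0)^{-1}V.$$

By Liouville's theorem, what remains is a polynomial. Its behavior on the positive axis forces it to be $q-A_1$ with $A_1$ real. The symmetry of $\tilde R$ gives $A_1^\top=-A_1$. Thus $\tilde R$ is the function $R$ of (18).

**Step 3: admissibility and the matrix $N$.** Consider the scalar function $\det\psi(q)\det\Gamma(q-A_0)/\det\Gamma(q-D)$. By Stirling's formula, it and its reciprocal are bounded on $\mathbb H$. By (27) and the reflection formula, its modulus on the boundary is $|\det M|$. It is therefore constant. Consequently

$$\det(q-\Lambda)=\det(q-A_0)\det R(q)=\det(q+D)\det(q-D),$$

and the triple is admissible.

The function $\Gamma(q+D)\Gamma(q)^{-1}\psi(q)$ is bounded on $\mathbb H$ and satisfies (20). Multiplying it on the right by $X(q)^{-1}$ gives a bounded holomorphic function of period one. That function extends to a bounded entire function, so it is a constant $N$, which is real and invertible. This proves (24).

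**Step 4: innovations.** From now on assume only (24). The function $\Phi(q)=(q+D)^{-1}\psi(q)$ satisfies $\Phi\Phi^*=S$ on the boundary line. It is the diagonal matrix of the scalar outer functions $(q+\delta_j)^{-1}q^{-\delta_j}$ in the Hardy space $\mathcal H^2(\mathbb H)$, multiplied by a bounded holomorphic matrix with bounded inverse.

By (21), $\Phi(q)=\int_0^\infty e^{-(q-1/2)u}k(u)\,du$, where row $j$ of $k(u)$ is $e^{-H_ju}n_jY_{\delta_j}(e^u)$. By the Paley–Wiener theorem and uniqueness of Laplace transforms, $k\in L^2$.

Applying $\Phi^{-1}$ to the random spectral measure of $L$ gives a Brownian motion $\tilde W$ with $L_u=\int_{-\infty}^uk(u-v)\,d\tilde W_v$. By the Beurling–Lax theorem, the products of a scalar outer function with $e^{-(q-1/2)s}$, $s\ge0$, span $\mathcal H^2$. Hence the past of $L$ spans the same Gaussian space as the past increments of $\tilde W$. With $dW_s=s^{1/2}d\tilde W_{\log s}$ we obtain

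$$B_u=\int_0^uK(u,s)\,dW_s,\qquad\mathcal F_t=\sigma(W_s:s\le t)\ \text{ up to null sets}.\tag{30}$$

**Step 5: the error covariance.** By (30), the forecast error is $\int_t^{t+h}K(t+h,s)\,dW_s$. Put $\kappa=H_j+H_k$ and substitute $v=(t+h)/s$. The covariance of components $j$ and $k$ becomes

$$(t+h)^\kappa\,n_j\int_1^xv^{-\kappa-1}Y_{\delta_j}(v)Y_{\delta_k}(v)^\top dv\;n_k^\top.$$

Let $\mathcal B$ denote the square bracket in (12). When we differentiate it using (6), the terms in $A_0$, $A_1$ and $V$ cancel. This leaves

$$\mathcal B'=\kappa\big(Y_{\delta_j}Y_{\delta_k}^\top-Z_{\delta_j}Z_{\delta_k}^\top\big),\qquad\text{so that}\qquad\big(v^{-\kappa}\mathcal B(v)\big)'=\kappa\,v^{-\kappa-1}Y_{\delta_j}Y_{\delta_k}^\top.$$

Since $\mathcal B(v)=O((v-1)^\kappa)$ as $v\downarrow1$, integration gives (12).

**Step 6: the weights.** We first check convergence in (9). The residue of system (6) at $0$ has the eigenvalues $0$ and those of $\alpha+A_0$. For $\alpha<0$, it follows that $Y_\alpha$, $Z_\alpha$ and, by (6), $Y_\alpha'$ are $O(x^{\alpha-\varepsilon})$ as $x\downarrow0$, for every $\varepsilon>0$. Near $x=1$ we have $Y_\alpha'=O(|x-1|^{\alpha-1})$. Also, $K(t+h,\cdot)$ is integrable on $[t,t+h]$ and bounded near $t$. Hence

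$$|w'(s)e_k|\le\text{const}\cdot\big(s(t-s)\big)^{-1-\delta_k-\varepsilon}.$$

An increment of $B^{(k)}$ over a length $s$ has standard deviation $\sigma_ks^{1/2+\delta_k}$. So the integrals in (9) converge absolutely and belong to the Gaussian space of $\mathcal F_t$. For a smooth path $b$ vanishing near $0$, the right side of (9) equals $\int_0^twb'\,ds$.

Take $\varphi\in C_c^\infty((0,t),\mathbb R^d)$ and put

$$b(u)=(K\varphi)(u):=\int_0^uK(u,s)\varphi(s)\,ds=\mathbb E\Big[B_u\int\varphi^\top dW\Big].$$

This function is smooth and vanishes on some interval $(0,a]$. The variables $\int\varphi^\top dW$ are dense in the Gaussian space of $\mathcal F_t$. It therefore suffices to prove

$$b(t+h)-b(t)=\int_0^tw(s)b'(s)\,ds.\tag{31}$$

For any $\varphi_1\in L^2(a,\infty)$ and large $\operatorname{Re}q$, (21) and Fubini's theorem give

$$(q+D)\int_0^\infty u^{-q-D-1}(K\varphi_1)(u)\,du=\psi(q)\int_0^\infty s^{-q}\varphi_1(s)\,ds.\tag{32}$$

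If $K\varphi_1$ is replaced by the stopped path $b(\cdot\wedge t)$, the left side becomes $\beta(q)=\int_0^ts^{-q-D}b'(s)\,ds$. Integration by parts shows that $a^q\beta(q)=O(|q|^{-1})$ on $\mathbb H$. Moreover $\psi^{-1}=O(|q|^{\max_j\delta_j})$ and $\max_j\delta_j<1/2$. Hence $a^q\psi^{-1}\beta\in\mathcal H^2$.

By the Paley–Wiener theorem, $\psi^{-1}\beta=\int s^{-q}\varphi_1\,ds$ for some $\varphi_1\in L^2(a,\infty)$. By (32) and continuity, $K\varphi_1=b(\cdot\wedge t)$. Since $K(\varphi_1-\varphi)$ vanishes on $[0,t]$, (30) implies that $\varphi_1=\varphi$ on $(0,t)$.

It remains to identify $\varphi_1$ beyond $t$. Let $\ell_k(x)=Y_{1-\delta_k}(x)^\top N^{-1}e_k$ for $x<1$, and $\ell_k(x)=0$ otherwise. The second formula in (21) gives

$$\psi(q)^{-1}e_k=(q+\delta_k-1)(q+\delta_k-2)\int_0^\infty x^{q+\delta_k-3}\ell_k(x)\,dx=\int_0^\infty x^{q+\delta_k-1}\ell_k''(x)\,dx,$$

where $\ell_k''$ is the distributional derivative on $(0,\infty)$. By the Mellin convolution theorem,

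$$\varphi_1(u)=\sum_k\int_0^tu^{-1-\delta_k}\ell_k''(s/u)\,b_k'(s)\,ds$$

as distributions. On $(0,1)$, $\ell_k''$ is the smooth function $Y_{-1-\delta_k}^\top N^{-1}e_k$, by (7). Thus $\varphi_1(u)=\int_0^tQ(u,s)b'(s)\,ds$ for $u>t$. Evaluating $K\varphi_1$ at $t+h$ yields

$$b(t)=b(t+h)+\int_t^{t+h}K(t+h,u)\int_0^tQ(u,s)b'(s)\,ds\,du.$$

The singularity $(u-s)^{-1-\delta_k}$ is integrable over $s<t<u$ near the corner. We may thus exchange the integrals, which proves (31). ∎

**Remark B.1.** The construction is effective. Let $\mathcal Tf$ be the orthogonal projection of $f\Sigma$ onto $\mathcal H^2$, and let $c_1\le\Sigma\le c_2$ with $c_1>0$. Put $g(q)=q^{-1}F(1)^{-1}F(q)^{-1}$. Then

$$g\Sigma-q^{-1}I=q^{-1}\big(F(1)^{-1}F(1-q)^\top-I\big)$$

lies in the Hardy space of the left half-plane. Hence $\mathcal Tg=q^{-1}I$, and

$$g=c_2^{-1}\sum_{n\ge0}(\mathrm{Id}-\mathcal T/c_2)^n\,[q^{-1}I].$$

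This is the Wiener–Masani series. It converges at the rate $(1-c_1/c_2)^n$ and determines $\psi$. Then $V$ follows from (29), $A_1$ from $R(1)=\psi(1)^{-1}(1+D)\psi(2)$, and $N$ from (24) at $q=1$. At most $d+2$ values of $\psi$ are needed.

### B.2 Proof of Theorem 3.2

Write $\tau_l=\operatorname{Im}a_l$, so that $\tau_1+\tau_2=\theta_1$ and $\tau_2-\tau_1=\theta_0$. The transpose of $V$ acts by $vV^\top=\bar a_1v+a_2\bar v$.

**Admissibility.** Let $\Lambda$ act on pairs $(y,z)$ of row vectors. Rotating $y$ and $z$ by suitable constant angles replaces $a_1,a_2$ by $|a_1|,|a_2|$. In the coordinates $(y,\bar z,z,\bar y)$, the matrix $\Lambda$ is then the Kronecker sum of

$$\begin{pmatrix}i\tau_l&|a_l|\\|a_l|&-i\tau_l\end{pmatrix},\qquad l=1,2.$$

These matrices have eigenvalues $\pm\operatorname{Re}a_l$. Since $\operatorname{Re}(a_1+a_2)=-\delta_2$ and $\operatorname{Re}(a_1-a_2)=-\delta_1$, condition (3) holds.

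**The product formula.** The derivative formula for ${}_2F_1$ and Gauss's equation give

$$f_l'=|a_l|^2g_l,\qquad x(x-1)g_l'=f_l-\big(c+(1+2i\tau_l)(x-1)\big)g_l,$$

where the case $a_l=0$ follows by continuity. Put

$$p_0=\zeta f_1f_2,\quad p_1=(x-1)\zeta g_1f_2,\quad p_2=(x-1)\zeta f_1g_2,\quad p_3=x(x-1)\zeta g_1g_2.$$

Using $(x-1)\zeta'=(c-1)\zeta$, we find

$$\begin{aligned}(x-1)p_0'&=(i\theta_1-\tfrac12)p_0+|a_1|^2p_1+|a_2|^2p_2,&xp_1'&=(i\theta_0-\tfrac12)p_1+p_0+|a_2|^2p_3,\\(x-1)p_3'&=(-i\theta_1-\tfrac12)p_3+p_1+p_2,&xp_2'&=(-i\theta_0-\tfrac12)p_2+p_0+|a_1|^2p_3.\end{aligned}$$

Hence $y=p_0+a_1a_2\bar p_3$ and $z=\bar a_1p_1+a_2\bar p_2$ satisfy

$$(x-1)y'=(i\theta_1-\tfrac12)y+a_1z+a_2\bar z,\qquad xz'=(i\theta_0-\tfrac12)z+\bar a_1y+a_2\bar y.$$

This is (6) with $\alpha=-1/2$. The real-linear map $\zeta\mapsto(y,z)$ is analytic at $x=1$, with value $(I,0)$. The uniqueness part of Lemma 1 now proves (16).

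**Relation (10).** By (14),

$$(Ne^{-i\pi A_1}N^\top)_{jk}=\cosh(\pi\theta_1)\operatorname{Re}(\bar n_jn_k)-i\sinh(\pi\theta_1)\operatorname{Im}(\bar n_jn_k).$$

We have $r^2+\cosh^2\pi\theta_1=1+|\varrho|^2=C_{11}C_{22}/\det C$. So (15) gives

$$|n_j|^2=\frac{C_{jj}}{\cosh\pi\theta_1},\qquad\bar n_1n_2=\sqrt{\det C}\,\Big(\frac r{\cosh\pi\theta_1}+i\Big).$$

The diagonal entries are thus $C_{jj}$, and the $(1,2)$ entry is $C_{12}e^{i\pi m}$. This is (10). Also $\det N=\operatorname{Im}(\bar n_1n_2)>0$.

**The condition of Lemma 4.** Suppose first that $\pm\delta_1,\pm\delta_2$ are distinct. Then $0<|\operatorname{Re}a_l|<1/2$. The connection formula at infinity (DLMF, 15.8.2) gives

$$f_l(x)=\sum_{b\in\{a_l,-\bar a_l\}}\gamma(b)\,x^{\bar b}\big(1+O(1/x)\big),\qquad\gamma(b)=\frac{b\,\Gamma(c)\Gamma(2\operatorname{Re}b)}{\Gamma(1+b)\Gamma(c+\bar b)}.$$

The same expansion holds for $xg_l=xf_l'/|a_l|^2$, with $\gamma(b)/b$ in place of $\gamma(b)$.

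By (16), $vY_{-1/2}(x)$ is therefore a combination of the four real powers $x^{\operatorname{Re}(b_1+b_2)-1/2}$, plus a remainder $O(x^{\max_j|\delta_j|-3/2})$. The coefficient belonging to $(b_1,b_2)$ is a real multiple of

$$b_1b_2\,\nu+a_1a_2\,\bar\nu,\qquad\nu=v/\mathcal G(b_1,b_2).\tag{33}$$

We continue the first formula of (21), with $\alpha=-1/2$, term by term. The transform of the remainder is holomorphic for $\operatorname{Re}q>-1/2$. So $vX(q)$ is regular at $q=\operatorname{Re}(b_1+b_2)$ whenever (33) vanishes.

The point $-\delta_2$ corresponds to $(b_1,b_2)=(a_1,a_2)$. There (33) vanishes when $\nu$ is imaginary. This holds for $v=n_1$ by (15).

The point $-\delta_1$ corresponds to $(a_1,-\bar a_2)$. There (33) vanishes when $v$ is a real multiple of $a_2\mathcal G(a_1,-\bar a_2)$. We must therefore show that $n_2/n_1$ is a real multiple of

$$\frac{i\,a_2\,\mathcal G(a_1,-\bar a_2)}{\mathcal G(a_1,a_2)}=\frac{i\,\Gamma(1-\bar a_2)\Gamma(c-a_2)}{\Gamma(a_2)\Gamma(c+\bar a_2)}.$$

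Now $\Gamma(\bar s)$ is a positive multiple of $1/\Gamma(s)$, and $\bar c=1-c$. By the reflection formula, the last expression is a positive multiple of

$$2i\sin(\pi a_2)\sin\big(\pi(c+\bar a_2)\big)=i\big(\sin(2\pi m+i\pi\theta_1)+i\sinh\pi\theta_0\big).$$

By (13), $\sinh\pi\theta_0=-r\sin2\pi m-\sinh(\pi\theta_1)\cos2\pi m$. The expression thus equals

$$\sin(2\pi m)\,(r+i\cosh\pi\theta_1).$$

Since $\sin2\pi m\ne0$, (15) gives the required proportionality. By Lemma 4, the matrices fit the model.

For the remaining exponents, keep $C$ fixed. The matrices (14) and (15) are continuous in $(H_1,H_2)\in(0,1)^2$, since all arguments of the gamma functions in $\mathcal G(a_1,a_2)$ have positive real part. So are $X(q)$ and $\Theta(q)$ on the line $\operatorname{Re}q=1/2$. Hence (24) passes to the limit. Steps 4–6 of Section B.1 complete the proof. ∎

### B.3 Proof of Theorem 3.3

The residue of $R^{-1}$ at $-\delta_k$ is $r_kl_k$, where $l_k$ is the first half of a suitably normalized left eigenvector of $\Lambda$. We have $l_k\ne0$, because otherwise $A_0$ would have the nonzero real eigenvalue $-\delta_k$. By (20), the residue of $X$ at $-\delta_k$ is $-\delta_k\xi_kl_k$. So $vX$ is regular there if and only if $v\xi_k=0$.

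Suppose that a real row $v$ annihilates all $\xi_k$. Put $\chi(q)=\Gamma(q)vX(q)$, so that $\chi(q+1)=\chi(q)R(q)$. Let $p(q)=\chi(q)\chi(1-q)^\top$. As in Lemma 4, $p(q+1)=-p(q)=p(-q)$.

In the strip $|\operatorname{Re}q|\le1/2$, the only possible poles of $p$ are $\pm\delta_k$. It is regular at $-\delta_k$, hence also at $\delta_k$, so it is entire. The gamma factors make it tend to zero as $|\operatorname{Im}q|\to\infty$. Thus $p\equiv0$. But $p(1/2)=\pi|vX(1/2)|^2$, so $v=0$. This proves linear independence.

The matrix $N=(\xi_1,\dots,\xi_d)^{-1}$ satisfies the condition of Lemma 4. Steps 4–6 of Section B.1 then give (11) and (12).

Conversely, take a nondegenerate model and the matrices that fit it by Section B.1. Then $\psi(q)=\Theta(q)\psi(1-q)^{-\top}$ is regular at each $-\delta_k$. For $j\ne k$ we have $1/\Gamma(\delta_j-\delta_k)\ne0$, so (24) forces $n_j\xi_k=0$. Hence $N$ equals $(\xi_1,\dots,\xi_d)^{-1}$ up to an invertible diagonal left factor. By (10), this factor only rescales the components. ∎

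## C Proofs of the Propositions

### C.1 Proof of Proposition 4.1

Put $\varepsilon=h/t$, $p=c+H_j$ and $\nu=n_j\varepsilon^{i\theta_1}/\Gamma(1+p)$. By (5), at $x=1+\varepsilon$,

$$n_jY_{\delta_j}=\varepsilon^{\delta_j}\big(p\nu+\varepsilon\,\nu y_1+O(\varepsilon^2)\big),\qquad n_jZ_{\delta_j}=\varepsilon^{1+\delta_j}\big(\nu V^\top+O(\varepsilon)\big).$$

With $s=|a_1|^2+|a_2|^2$, we have $\nu V^\top V=s\nu+2a_1a_2\bar\nu$. Solving (4) gives $\nu y_1=s\nu+a_1a_2\bar\nu/\bar c$. Inserting these in (12),

$$\begin{aligned}\frac{2H_j}{h^{2H_j}}\operatorname{MSFE}_j&=|p\nu|^2+\varepsilon\Big[(2\operatorname{Re}p-1)s|\nu|^2+2\operatorname{Re}\big(a_1a_2\bar\nu^2(\bar p/\bar c-1)\big)\Big]+O(\varepsilon^2)\\&=|p\nu|^2+2H_j\varepsilon\Big[s|\nu|^2+\operatorname{Re}\big(\overline{a_1a_2}\,\nu^2/c\big)\Big]+O(\varepsilon^2).\end{aligned}$$

Since $|n_j|^2=C_{jj}/\cosh\pi\theta_1$, this is the stated expansion.

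By (12) with $d=1$, the univariate leading term is $C_{jj}h^{2H_j}/(2H_j\Gamma(H_j+\frac12)^2)$. Formula (19) follows from

$$\frac{\Gamma(a)^2}{|\Gamma(a+i\theta)|^2}=\prod_{k\ge0}\Big(1+\frac{\theta^2}{(k+a)^2}\Big),$$

whose value at $a=1/2$ is $\cosh\pi\theta$. Each factor of (19) decreases strictly in $\theta_1^2$. By Stirling's formula, the product is of order $|\theta_1|^{-2H_j}$ at infinity. ∎

### C.2 Proof of Proposition 4.2

For $B^{(1)}$ alone, the spectral factor is $\psi_1(q)=\sqrt{C_{11}}\,\Gamma(q-\delta_1)/\Gamma(q)$. The univariate forecast error is $\mathcal E=\int_t^{t+h}K_1(t+h,u)\,dW^1_u$, where $K_1$ and $W^1$ are the univariate kernel and innovation process. The kernel is positive. Indeed, by Pfaff's transformation,

$${}_2F_1(\delta,-\delta;1+\delta;1-x)=x^{-\delta}{}_2F_1(\delta,1+2\delta;1+\delta;1-\tfrac1x)=x^{\delta}{}_2F_1(1,-\delta;1+\delta;1-\tfrac1x),$$

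and one of the last two series has positive terms.

The two forecasts agree if and only if $\mathbb E[B_s^{(k)}\mathcal E]=0$ for all $k\ge2$ and $s\le t$. Fix $k$. Passing to Lamperti time,

$$\mathbb E[B^{(k)}_s\mathcal E]=s^{H_k}\int_t^{t+h}K_1(t+h,u)\,u^{-1/2}\,\gamma\big(\log(s/u)\big)\,du,\tag{34}$$

where $\gamma\in L^2(\mathbb R)$ has the transform

$$\hat\gamma(q)=\int_{\mathbb R} e^{-(q-1/2)v}\gamma(v)\,dv=\frac{\Theta_{k1}(q)}{(q+\delta_k)\psi_1(1-q)}.$$

By (22) and the reflection formula,

$$\hat\gamma(q)=\frac{\Gamma(q-\delta_1)\Gamma(q+\delta_1)}{\sqrt{C_{11}}\,\Gamma(q)\Gamma(q+1+\delta_k)}\,\varpi(q),\qquad\varpi(q)=\frac{(\operatorname{Re}G_{k1}\sin\pi q-\operatorname{Im}G_{k1}\cos\pi q)\sin\pi(q+\delta_1)}{\sin\pi q\,\sin\pi(q+\delta_k)}.$$

The first factor is holomorphic and free of zeros on $\mathbb H$, and is $O(|q|^{-1-\delta_k})$ there. The function $\varpi$ has period one, has only real poles, and is bounded as $|\operatorname{Im}q|\to\infty$. So it either has a pole or is constant.

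Because $\delta_1\ne0$, comparing the zeros of numerator and denominator shows that $\varpi$ is constant exactly when $G_{k1}=0$, or when $\delta_k=\delta_1$ and $G_{k1}$ is real. This is the condition in the proposition. If it holds, then $\hat\gamma\in\mathcal H^2$. So $\gamma$ vanishes on the negative axis and (34) is zero.

If it fails, let $q_0>1/2$ be the smallest pole in $\mathbb H$, and put $z_0=q_0-1/2$. After its principal part is subtracted, $\hat\gamma$ is holomorphic in a strip $1/2\le\operatorname{Re}q\le q_0+\varepsilon$. It is uniformly square integrable on the vertical lines of that strip. By the Paley–Wiener theorem for strips, for $v<0$,

$$\gamma(v)=P(v)e^{z_0v}+\gamma_1(v),\qquad e^{-(z_0+\varepsilon)v}\gamma_1\in L^2,$$

where $P$ is a nonzero polynomial of degree $l\le1$.

By the Cauchy–Schwarz inequality, $\gamma_1$ contributes $O(s^{H_k+z_0+\varepsilon})$ to (34) as $s\downarrow0$. The main term is asymptotic to a nonzero constant times

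$$s^{H_k+z_0}(\log s)^l\int_t^{t+h}K_1(t+h,u)\,u^{-q_0}\,du.$$

The integral is positive. Hence (34) is nonzero for small $s$, and the two forecasts differ. ∎

## References

Amblard, P.-O., J.-F. Coeurjolly, F. Lavancier, and A. Philippe (2013). Basic properties of the multivariate fractional Brownian motion. *Séminaires et Congrès* 28. arXiv:1007.0828.

Bibinger, M., J. Yu, and C. Zhang (2025). Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985.

Birkhoff, G. D. (1913). The generalized Riemann problem for linear differential equations and the allied problems for linear difference and q-difference equations. *Proceedings of the American Academy of Arts and Sciences* 49, 521–568.

Decreusefond, L. and A. S. Üstünel (1999). Stochastic analysis of the fractional Brownian motion. *Potential Analysis* 10, 177–214.

Didier, G. and V. Pipiras (2011). Integral representations and properties of operator fractional Brownian motions. *Bernoulli* 17, 1–33.

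DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 5 and 15.

Dugo, R., G. Giorgio, and P. Pigato (2024). Multivariate rough volatility. arXiv:2412.14353.

Gatheral, J., T. Jaisson, and M. Rosenbaum (2018). Volatility is rough. *Quantitative Finance* 18, 933–949.

Gripenberg, G. and I. Norros (1996). On the prediction of fractional Brownian motion. *Journal of Applied Probability* 33, 400–410.

Inoue, A., Y. Kasahara, and M. Pourahmadi (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. *Bernoulli* 24. arXiv:1507.02848.

Ismagilova, R. R. (2011). The solution of the full matrix analogue of the generalized Abel equation with constant coefficients. *Journal of Samara State Technical University, Ser. Physical and Mathematical Sciences* 1(22), 93–98.

Lowengrub, M. and J. Walton (1979). Systems of generalized Abel equations. *SIAM Journal on Mathematical Analysis* 10.

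Molchan, G. M. and Yu. I. Golosov (1969). Gaussian stationary processes with asymptotic power spectrum. *Soviet Mathematics Doklady* 10, 134–137.

Mostow, G. D. (1955). Some new decomposition theorems for semi-simple groups. *Memoirs of the American Mathematical Society* 14, 31–54.

Nuzman, C. J. and H. V. Poor (2000). Linear estimation of self-similar processes via Lamperti's transformation. *Journal of Applied Probability* 37, 429–452.

Okubo, K. (1987). *On the Group of Fuchsian Equations*. Seminar Reports, Tokyo Metropolitan University.

Sottinen, T. and L. Viitasaari (2017). Prediction law of fractional Brownian motion. *Statistics & Probability Letters* 129, 155–166.

Wiener, N. and P. Masani (1957, 1958). The prediction theory of multivariate stochastic processes, I and II. *Acta Mathematica* 98, 111–150, and 99, 93–137.
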